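# Optimal Coresets for Near-Convex Functions with Exponent Below One

Claude

*Autonomous unpublished manuscript*

## Abstract

A coreset is a weighted subset of $n$ input points that preserves their total loss, up to a factor $1\pm\varepsilon$, for every query in $\mathbb R^d$. Tukan, Maalouf and Feldman constructed coresets for near-convex losses, which are modeled on $z$-th powers of convex, positively homogeneous functions with a symmetric sum. For $z\in(0,1)$ their bound contains a factor $n^{1-z}$, which is known to be unnecessary for $\ell_z$-regression.

We prove that this factor is necessary for near-convex functions. For $z$-th powers in dimension $d\ge300\ln n$, the optimal coreset size is $\Theta_z(\min\{n,\,n^{1-z}d/\varepsilon^2\})$, with no logarithmic gap. If also $d\ge\varepsilon^{-2}$, the worst case is attained by the loss $\max\{0,p^Tx\}^z$ on centered data. In every fixed dimension $d\ge3$, the optimal exponent of $n$ is $(1-z)\frac{d-2}{d-2+2z}$. We also determine the cost of dropping the symmetry assumption.

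## 1 Introduction

Many learning problems are specified by a set $P$ of $n$ points and a loss $f:P\times\mathbb R^d\to[0,\infty)$. The task is to minimize $F(x)=\sum_{p\in P}f(p,x)$.

**Coresets.** A coreset replaces $F$ by a short weighted sum that is accurate for all $x$ at once. It is most useful when its size grows at most logarithmically with $n$.

**Near-convex functions.** Tukan, Maalouf and Feldman [22] gave one construction for all losses that satisfy
$$c_1(g^z+h^z)\le f\le c_2(g^z+h^z).$$
Here each $g(p,\cdot)$ is convex and positively homogeneous, and $h(p,x)^z\le\frac2n\sum_qh(q,x)^z$. The unit level set of $\sum_pg(p,\cdot)^{\max\{1,z\}}$ must be a bounded, centrally symmetric neighborhood of the origin.

For $z<1$ and constant $c_2/c_1$, they bound the total sensitivity by $t=O(c\,n^{1-z}d^{1+z/2})$, where $c$ comes from an additional hypothesis on $g$. This gives coresets of size $\tilde O(td'/\varepsilon^2)$, where $d'$ is a VC dimension.

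**The factor $n^{1-z}$.** This factor enters through one use of Hölder's inequality, and it looks like an artifact. It can be removed for $|p^Tx|^z$ [21], which is the example with $z<1$ treated in [22]. Moreover, [22, Lemma 17] states that a merge-and-reduce tree turns such polynomial sizes into poly-logarithmic ones. We show that the factor cannot be removed in general.

### 1.1 Problem Statement

We ask for the best possible coreset size when $z\in(0,1)$. Removing central symmetry is posed as an open problem in [22], so we also allow a measured amount of asymmetry.

A *gauge* is a convex function $g:\mathbb R^d\to[0,\infty)$ with $g(bx)=bg(x)$ for all $b\ge0$. Gauges are continuous and subadditive.

**Definition 1 ($\mu$-instance).** Let $z\in(0,1)$ and $\mu\ge1$. A *$\mu$-instance* is a finite set $P$ with a gauge $g(p,\cdot)$ for each $p\in P$, such that $G(x)=\sum_pg(p,x)$ satisfies
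$$0<G(-x)\le\mu\,G(x)\qquad\text{for all }x\ne0.$$
Its loss is $f(p,x)=g(p,x)^z$.

The $1$-instances are the near-convex functions of [22] with $c_1=c_2=1$ and $h=0$. A lower bound for them therefore applies to the whole near-convex family.

## 2 Related Work

**$\ell_z$-Regression.** For $|p^Tx|^z$ with $z<1$, coresets of size nearly linear in $d$ go back to Schechtman and Zvavitch [21]; see also [9, 12]. Reis and Rothvoss [20] obtained size $O(d/\varepsilon^2)$ for $z=1$, and linear-size discretization for $0<z\le2$ is treated in [14]. In these results each term is an even function of one linear form.

**Sums of norms.** Jambulapati, Lee, Liu and Sidford [11] sparsify sums of arbitrary seminorms to $\tilde O(d/\varepsilon^2)$ terms, and also study powers $z>1$. Again each term is symmetric, whereas Definition 1 constrains only the sum.

**One-sided losses.** Coresets for classification are often parameterized by an imbalance ratio of the data [15, 17, 18]. Points in convex position give lower bounds when this ratio is unbounded [18] or the regularizer is weak [8, 15]. Our lower bounds use the same device.

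**Directed graphs.** Digraphs with $d$ vertices and cut balance $\beta$ have cut sparsifiers of size $\tilde O(\beta d/\varepsilon^2)$ [5], which is nearly optimal [7]. Our rectangle queries are modeled on [1, 7]. Closest in spirit, Yoshida [24] shows that simple Eulerian digraphs, which are balanced at exponent $1$, can need $\tilde\Omega(d^{3/2})$ arcs to preserve their one-sided energy at exponent $2$.

We know of no earlier lower bound that is polynomial in $n$ for $1$-instances.

## 3 Our contribution

Let $\beta=\mu^zn^{1-z}$. We prove:

(i) A lower bound of $\Omega(\min\{n,\beta d/\varepsilon^2\})$ on the coreset size when $d\ge300\ln n$; see Theorem 5.

(ii) A matching upper bound for arbitrary gauges, with no dependence on a VC dimension; see Theorems 6 and 7. This bound is existential, and we claim no polynomial running time.

(iii) In every fixed dimension $d\ge3$, the worst-case total sensitivity up to a constant, and the optimal coreset size for fixed $\varepsilon$ up to one logarithm; see Theorem 8.

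(iv) A counterexample in $\mathbb R^3$ to the poly-logarithmic bound of [22, Lemma 17]; see Corollary 10.

### 3.1 Novelty

**One point restores symmetry.** A single point of length about $n$ can balance $n$ unit points in the sum $G$. It contributes only about $n^z$ to the loss $F$. So it cannot hide the absence of a group of many more than $n^z$ points, and there is room for about $n^{1-z}$ such groups.

**Linear dependence on the imbalance.** The upper bound follows the outline of Reis and Rothvoss [20]: show that a one-sided body of weight changes is large, symmetrize it, and apply partial coloring. Their volume estimate uses convexity of the loss, which fails for $z<1$.

We replace it with a bound on a Rademacher average (Lemma 14). We scale a list of queries by Poisson arrival times and hash it into about $\beta$ buckets, so that negative parts rarely cancel positive ones. We then add noise of almost maximal entropy among all random vectors with the same one-sided tail bounds. Each bucket then carries $O(d)$ bits, with no factor $\log\beta$.

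Several ingredients are borrowed. They are the series representation of stable vectors [13], random scaling and hashing with a median [2, 6], and chaining of mutual information [3].

## 4 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and $u_+=\max\{0,u\}$. The product $\sigma\xi$ of two vectors is taken coordinatewise. Differential entropy is $\operatorname{Ent}$ and mutual information is $I$, both in nats. The constant $C_z$ depends only on $z$ and may change between occurrences. An instance is *linear* if $g(p,x)=(p^Tx)_+$. If $\sum_pp=0$, such an instance has $G(x)=\frac12\sum_p|p^Tx|$, which is symmetric.

**Definition 2 (Coresets and sensitivity).** An *$\varepsilon$-coreset* is a set $S\subseteq P$ with weights $w:S\to(0,\infty)$ such that
$$\Big|\sum_{p\in S}w(p)f(p,x)-F(x)\Big|\le\varepsilon F(x)\qquad\text{for all }x.$$
Let $m_z(n,d,\varepsilon,\mu)$ be the least $m$ such that every $\mu$-instance with at most $n$ points, in dimension at most $d$, has an $\varepsilon$-coreset of size at most $m$. The *sensitivity* of $p$ is $s(p)=\sup_{x\ne0}f(p,x)/F(x)$. The *total sensitivity* is $\sum_ps(p)$.

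Besides textbook facts, we use two known results.

**Theorem 3 (Partial coloring [19], in the form of [20, Theorem 7]).** For every $c>0$ there is $C>0$ with the following property. If $L\subseteq[-1,1]^m$ is a symmetric convex body of volume at least $c^m$, then some $u\in CL\cap[-1,1]^m$ has at least $m/2$ coordinates in $\{-1,1\}$.

**Theorem 4 (Bronshtein–Ivanov [4], combined with Carathéodory's theorem).** Let $D\ge2$ and $\delta\in(0,1]$. Every finite $X\subseteq[-1,1]^D$ has a subset $Q$ of size $O_D(\delta^{-(D-1)/2})$ such that every point of $X$ is within distance $\delta$ of $\operatorname{conv}Q$.

## 5 Coreset size for near-convex loss functions

Throughout, $z\in(0,1)$, $\mu\ge1$ and $n\ge2$. All proofs are in the appendices.

### 5.1 The lower bound

**Theorem 5.** If $\varepsilon\le1/600$ and $d\ge300\ln n$, then
$$m_z(n,d,\varepsilon,\mu)\ge c_0\min\Big\{n,\ \frac{\mu^zn^{1-z}d}{\varepsilon^2}\Big\}$$
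for an absolute constant $c_0>0$. If also $d\ge\varepsilon^{-2}$, the hard instance can be taken linear, and its points sum to zero when $\mu=1$.

### 5.2 The coreset construction

The next theorem assumes no symmetry. It charges a small part of the error to the opposite query.

**Theorem 6.** Let $g_1,\dots,g_n$ be gauges on $\mathbb R^d$ and let $F=\sum_ig_i^z$. For every $\beta\ge1$ and $\varepsilon\in(0,1)$ there are weights $w_i\ge0$, at most $C_z\beta d/\varepsilon^2$ of them nonzero, such that
$$\Big|\sum_iw_ig_i(x)^z-F(x)\Big|\le\varepsilon\Big(F(x)+\frac{F(-x)}\beta\Big)\qquad\text{for all }x.$$

In a $\mu$-instance with at most $n$ points, Hölder's inequality and the subadditivity of $u\mapsto u^z$ give
$$F(-x)\le n^{1-z}G(-x)^z\le\mu^zn^{1-z}G(x)^z\le\mu^zn^{1-z}F(x).\tag{1}$$
Applying Theorem 6 with $\beta=\mu^zn^{1-z}$ and accuracy $\varepsilon/2$, and comparing with Theorem 5, proves our main result.

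**Theorem 7 (Optimal size).** If $\varepsilon\le1/600$ and $d\ge300\ln n$, then
$$m_z(n,d,\varepsilon,\mu)=\Theta_z\Big(\min\Big\{n,\ \frac{\mu^zn^{1-z}d}{\varepsilon^2}\Big\}\Big).$$
The upper bound holds for all $d$ and all $\varepsilon\in(0,1)$.

### 5.3 Bounding the sensitivity in fixed dimension

In fixed dimension the exponent $1-z$ can be lowered, by an amount that we determine exactly.

**Theorem 8.** Let $d\ge3$, $\beta=\mu^zn^{1-z}$ and
$$\kappa=\frac{d-2}{d-2+2z}.$$
The following hold with constants that depend only on $d$ and $z$.

(i) The largest total sensitivity of a $\mu$-instance with at most $n$ points, in dimension at most $d$, is $\Theta(\min\{n,\beta^\kappa\})$.

(ii) For $\varepsilon\le1/2$, the size $m_z(n,d,\varepsilon,\mu)$ is $\Omega(\min\{n,\beta^\kappa\})$ and $O(\beta^\kappa\varepsilon^{-2}\log(\beta/\varepsilon))$.

## 6 Applications

**Table 1: Results for $1$-instances.** The exponent $z$ is fixed, and all bounds are capped at $n$. The parameters $c$ and $d'$ are as in Section 1.

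| Quantity | Upper bound of [22] | Our upper bound | Our lower bound |
|---|---|---|---|
| Size, $d\ge300\ln n$, $\varepsilon\le\frac1{600}$ | $\tilde O(c\,n^{1-z}d^{1+z/2}d'/\varepsilon^2)$ | $O(n^{1-z}d/\varepsilon^2)$ | $\Omega(n^{1-z}d/\varepsilon^2)$ |
| Size, fixed $d\ge3$ and $\varepsilon\le\frac12$ | $\tilde O(c\,n^{1-z}d')$ | $O(n^{(1-z)\kappa}\log n)$ | $\Omega(n^{(1-z)\kappa})$ |
| Total sensitivity, fixed $d\ge3$ | $O(c\,n^{1-z})$ | $O(n^{(1-z)\kappa})$ | $\Omega(n^{(1-z)\kappa})$ |

**Corollary 9 (One-sided $\ell_z$ loss).** Let $\varepsilon\le1/600$ and $d\ge\max\{300\ln n,\varepsilon^{-2}\}$. For the loss $(p^Tx)_+^z$ on at most $n$ points of $\mathbb R^d$ with mean zero, the optimal worst-case coreset size is $\Theta_z(\min\{n,n^{1-z}d/\varepsilon^2\})$.

**Corollary 10 (No poly-logarithmic coresets).** For arbitrarily large $n$, there are $n$ points in $\mathbb R^3$ on which the loss $(p^Tx)_+^{1/2}$ is near-convex and every $\frac12$-coreset has $\Omega(n^{1/4})$ points. These instances satisfy the additional hypothesis of [22, Lemma 5] with $c=O(1)$.

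The total sensitivity of these instances is $\Theta(n^{1/4})$, and the bound on it from [22, Lemma 5] is $\Theta(n^{1/2})$. Both exponents lie in the range $(0.1,0.8)$ assumed in [22, Lemma 17], so that lemma is false as stated. One obstacle to merge-and-reduce is that a subset of a near-convex instance need not be near-convex.

**Corollary 11 (Other near-convex losses).**

(i) The upper bound of Theorem 7 holds for $f(p,x)=g(p,x)^z+\Psi(x)$, for any regularizer $\Psi\ge0$.

(ii) For fixed $d\ge3$ and $z\in(0,1)$, every near-convex function has total sensitivity $O(\frac{c_2}{c_1}n^{(1-z)\kappa})$.

## 7 Conclusions and open problems

For $z$-th powers with $z<1$, the bound of [22] can be improved to $O_z(n^{1-z}d/\varepsilon^2)$, and no further once $d\ge300\ln n$. In that range, asymmetry $\mu$ costs a factor of order $\mu^z$.

We have not determined the optimal size when $d$ grows more slowly than $\log n$, nor its dependence on $\varepsilon$ in fixed dimension. It is also open whether the weights of Theorem 6 can be computed in polynomial time.

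## A Proofs for the lower bound

In Appendices A and C, $\beta=\mu^zn^{1-z}$, so that $(n/\mu)^z=n/\beta$.

### A.1 Balancing an instance

Suppose we are given $N\le n-1$ gauges, called *types*. Assume that each type vanishes at the last basis vector $e$ and is positive at $-e$. Put
$$\ell=\lfloor(n-1)/N\rfloor\ge n/(2N),$$
and fix distinct $\theta_1,\dots,\theta_\ell\in[1,2]$. For each type $\gamma$, create $\ell$ points with gauges $\theta_1\gamma,\dots,\theta_\ell\gamma$. Let $G_1$ be the sum of these $\ell N$ gauges.

Add one *balancing point* $p_0$ with gauge $g_0(x)=G_1(-x)/\mu$.

If all types have the form $(p^Tx)_+$, use instead $g_0(x)=(G_1(-x)-G_1(x))_+/\mu$. This equals $(p_0^Tx)_+$, where $p_0$ is $-1/\mu$ times the sum of the other points. The instance is then linear, and it is centered when $\mu=1$.

**Lemma 12.** Both constructions give a $\mu$-instance with at most $n$ points, possibly after reducing the dimension. They satisfy $g_0(x)\le G_1(-x)/\mu$. Every $\varepsilon$-coreset gives $p_0$ a weight $w_0\in[1-\varepsilon,1+\varepsilon]$.

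*Proof.* The bound on $g_0$ is immediate. The function $G_1+\mu g_0$ equals either $G_1(x)+G_1(-x)$ or $\max\{G_1(x),G_1(-x)\}$, so it is even. It lies between $G$ and $\mu G$. Hence $G(-x)\le\mu G(x)$.

It follows that $\{G=0\}$ is a linear subspace, and every gauge is invariant under translation by it. Restrict to its orthogonal complement and project the queries. This changes no loss value and makes $G$ positive away from the origin.

At the query $e$, only $p_0$ has positive loss. This gives the bound on $w_0$. ∎

### A.2 Proof of Theorem 5

**Lemma 13.** For every $r\ge1$ there is a family $\mathcal T$ of at most $32r^4$ subsets of $[r]$, closed under complements, with the following property. For every $E\in\mathbb R^{A\times r}$ there are $U\subseteq[A]$ and $T\in\mathcal T$ with
$$\Big|\sum_{a\in U,\,b\in T}E_{ab}\Big|\ge\frac1{7\sqrt r}\sum_{a,b}|E_{ab}|.$$

*Proof.* Take a field of characteristic $2$ and size in $[r,2r]$. Evaluating a random polynomial of degree at most $3$ at $r$ points, and keeping one bit of each value, gives $4$-wise independent signs $\xi\in\{\pm1\}^r$. There are at most $(2r)^4$ outcomes. Let $\mathcal T$ consist of the sets $\{b:\xi_b=1\}$ and their complements.

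For a row $E_a$, the variable $\xi^TE_a$ has second moment $\|E_a\|_2^2$ and fourth moment at most $3\|E_a\|_2^4$. By Hölder's inequality,
$$\mathbb E|\xi^TE_a|\ge\|E_a\|_2/\sqrt3\ge\|E_a\|_1/\sqrt{3r}.$$
Fix an outcome with $\sum_a|\xi^TE_a|\ge\sum_{a,b}|E_{ab}|/\sqrt{3r}$. Split the rows by the sign of $\xi^TE_a$, and the columns by $\xi_b$. The left side becomes a signed sum of four rectangle sums. Since $4\sqrt3<7$, one of them is large enough. ∎

**Parameters.** Start with $k=\lfloor\beta\rfloor$, $A=\lfloor d/4\rfloor$ and $r=\lfloor(600\varepsilon)^{-2}\rfloor$. While $kAr>n-1$, subtract one from a factor that exceeds one. Each step at most halves the product. So the final $N=kAr$ satisfies
$$N\le n-1,\qquad N=\Omega(\min\{n,\beta d/\varepsilon^2\}).$$

Let $D=\lfloor d/4\rfloor$. In $\mathbb R^D$, a spherical cap $\{y:q^Ty\ge1/2\}$ has measure at most $e^{-D/8}$. A maximal set of unit vectors with pairwise inner products at most $1/2$ therefore has at least $e^{D/8}\ge32n^4\ge k|\mathcal T|$ elements. In each construction below, the vectors $q$ are distinct elements of this set.

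**Types and queries.** We build types $\gamma_{v,a,b}$ for $(v,a,b)\in[k]\times[A]\times[r]$. We also build queries $x_{v,U,T}$ for $v\in[k]$, $U\subseteq[A]$ and $T\in\mathcal T$. They will satisfy
$$\gamma_{v',a,b}(x_{v,U,T})=\mathbf 1[v'=v,\ a\in U,\ b\in T],\qquad\gamma_{v',a,b}(-x_{v,U,T})\le5.\tag{2}$$

In general, work in dimension $A+D+1\le d$ and take
$$\gamma_{v,a,b}(x)=\max_{T\in\mathcal T:\,b\in T}\big((e_a,\,2q_{v,T},\,-2)^Tx\big)_+,\qquad x_{v,U,T}=(\mathbf 1_U,\,q_{v,T},\,1).$$
At $x_{v,U,T}$, the linear form indexed by $(v',T')$ equals $\mathbf 1_U(a)$ if $(v',T')=(v,T)$. Otherwise it lies in $[-4,0]$. This proves (2).

If $d\ge\varepsilon^{-2}$, then $A+r+D+1\le d$, and we may instead take
$$\gamma_{v,a,b}(x)=\big((e_a,\,e_b,\,2q_v,\,-3)^Tx\big)_+,\qquad x_{v,U,T}=(\mathbf 1_U,\,\mathbf 1_T,\,q_v,\,1).$$
The linear form equals $1$ if all three conditions in (2) hold. Otherwise it lies in $[-5,0]$. Again (2) holds.

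In either case, balance the types as in Section A.1.

**Small coresets fail.** Suppose an $\varepsilon$-coreset has at most $N/2$ points, and give weight zero to the remaining points. Let $w_{v,a,b,j}$ be the weight of the $j$-th point of type $(v,a,b)$, and put
$$E^v_{ab}=\sum_{j=1}^\ell(w_{v,a,b,j}-1)\theta_j^z.$$
A type with no coreset point has $|E^v_{ab}|\ge\ell$. At least half of the types have no coreset point, so some $v$ has $\sum_{a,b}|E^v_{ab}|\ge\ell Ar/2$.

Choose $U,T$ for $E^v$ by Lemma 13, and let $x=x_{v,U,T}$. By (2) and Lemma 12,
$$g_0(x)^z\le(10n/\mu)^z\le10n/\beta\le10n/k\le20\ell Ar.$$
Hence $F(x)\le22\ell Ar$. The error of the coreset at $x$ is
$$\sum_{a\in U,\,b\in T}E^v_{ab}+(w_0-1)g_0(x)^z.$$
Since $|w_0-1|\le\varepsilon$, we get
$$\frac{\ell Ar}{14\sqrt r}\le\Big|\sum_{a\in U,\,b\in T}E^v_{ab}\Big|\le\varepsilon F(x)+\varepsilon g_0(x)^z\le42\,\varepsilon\,\ell Ar.$$
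Thus $588\,\varepsilon\sqrt r\ge1$, which contradicts $r\le(600\varepsilon)^{-2}$. ∎

## B Proofs for the upper bound

### B.1 A Rademacher bound

**Lemma 14.** Let $g_1,\dots,g_M$ be gauges on $\mathbb R^d$ and let $\beta\ge1$. Let $\mathcal H$ be the set of $\chi\in\mathbb R^M$ for which some finite list $x_1,\dots,x_J$ satisfies
$$\chi_i=\sum_jg_i(x_j)^z\le1\quad\text{and}\quad\sum_jg_i(-x_j)^z\le\beta\qquad\text{for all }i\in[M].$$
If $\xi$ is uniform in $\{\pm1\}^M$, then
$$\mathbb E\sup_{\chi\in\mathcal H}\xi^T\chi\le C_1\sqrt{\beta dM},$$
where $C_1$ depends only on $z$.

*Proof.* Rounding up, assume that $\beta$ is an integer. The function $\|x\|=\max_i\max\{g_i(x),g_i(-x)\}$ is a seminorm. Passing to the quotient by its kernel, assume that it is a norm. Put $\zeta=1/(1-z)$ and $\gamma_i=\min\{1,g_i\}$. Each $\gamma_i$ is continuous and subadditive.

For each value of $\xi$, fix any $\chi(\xi)\in\mathcal H$ and a list for it. It suffices to bound $\mathbb E\,\xi^T\chi(\xi)$.

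**Step 1: Poisson atoms.** Given $\xi$, take an independent unit-rate Poisson process on $(0,\infty)$ for each $x_j$ in the list. Each point $\Gamma$ of that process creates an *atom* $a=\Gamma^{-1/z}x_j$. Since $z<1$, the atoms are almost surely absolutely summable.

For $q\ge1$ and $c\ge0$ we have $\int_0^\infty\min\{1,cu^{-1/z}\}^q\,du=\frac q{q-z}c^z$. So Campbell's formula gives, for $\theta>0$ and either sign,
$$\mathbb E\Big[\sum_a\gamma_i(\pm a/\theta)^q\,\Big|\,\xi\Big]=\frac q{q-z}\,\theta^{-z}\sum_jg_i(\pm x_j)^z.\tag{3}$$
Let $W_i=\sum_a\gamma_i(a)^2$. Then $\mathbb E[W\mid\xi]=\frac2{2-z}\chi(\xi)$, so it suffices to bound $\mathbb E\,\xi^TW$.

**Step 2: The noise.** For a random vector $V$ in $\mathbb R^d$, define
$$[V]=\max_i\ \sup_{\theta>0}\ \theta^z\max\big\{\mathbb E\gamma_i(V/\theta),\ \beta^{-1}\mathbb E\gamma_i(-V/\theta)\big\}.$$
Then $[V+V']\le[V]+[V']$, and $[cV]=c^z[V]$ for $c>0$.

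Consider all $V$ that have a density and satisfy $[V]\le1$. The uniform distribution on the unit ball of $\|\cdot\|$ is one of them, because $\gamma_i\le g_i^z$. Each of them satisfies $\Pr(\|V\|\ge\theta)\le2M\beta\theta^{-z}$, so $\mathbb E\ln(1+\|V\|)$ is uniformly bounded. Gibbs' inequality, against the density proportional to $(1+\|x\|)^{-d-1}$, shows that their entropies are well defined and uniformly bounded above.

Choose $Z$ in this class with entropy within $1$ of the supremum. By scaling, every $V$ with a density and $[V]\le\tau$ satisfies
$$\operatorname{Ent}(V)\le\operatorname{Ent}(Z)+1+\frac dz\ln\tau.\tag{4}$$

**Step 3: Sketches carry little information.** A *sketch of level* $k\ge1$ has $B=\beta2^k$ buckets. Place each atom in an independent, uniformly random bucket. Let $X_b$ be the sum of the atoms in bucket $b$. The sketch consists of the vectors
$$Y_b=X_b+N_b,\qquad b\in[B],$$
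where the $N_b$ are independent copies of $(2^kB)^{-1/z}Z$, independent of everything else.

Subadditivity and (3) give $[X_b]\le\zeta/B$. Also $[N_b]\le2^{-k}/B$. By (4),
$$\operatorname{Ent}(Y_b)-\operatorname{Ent}(N_b)\le1+\frac dz\ln(1+\zeta2^k)\le C_zdk.$$

Draw three sketches at every level. All of them use the same atoms, with fresh bucket assignments and fresh noise. Let $\mathcal Y_k$ collect the at most $6\beta2^k$ vectors $Y_b$ of levels $1,\dots,k$. Let $\mathcal X_k$ collect the corresponding $X_b$. Data processing and subadditivity of entropy give
$$I(\xi;\mathcal Y_k)\le I(\mathcal X_k;\mathcal Y_k)\le\sum\big(\operatorname{Ent}(Y_b)-\operatorname{Ent}(N_b)\big)\le C_z\beta d\,k2^k.$$
By Pinsker's inequality and the independence of the $\xi_i$,
$$\mathbb E\big\|\mathbb E[\xi\mid\mathcal Y_k]\big\|_2^2\le2\sum_iI(\xi_i;\mathcal Y_k)\le2I(\xi;\mathcal Y_k)\le C_z\beta d\,k2^k.\tag{5}$$

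**Step 4: Sketches determine $W$ approximately.** Fix $i$. Write $\gamma=\gamma_i$ and $\bar\gamma(x)=\gamma(x)+\gamma(-x)$. Every absolutely summable family of vectors $a$ satisfies
$$\Big|\gamma\Big(\sum_aa\Big)^2-\sum_a\gamma(a)^2\Big|\le2\sum_{a\ne a'}\gamma(a)\bar\gamma(a'),\tag{6}$$
where the last sum is over ordered pairs of distinct members.

One direction of (6) follows by squaring $\gamma(\sum a)\le\sum\gamma(a)$. For the other, let $a^*$ maximize $\gamma$. Subadditivity gives $\gamma(a^*)-\gamma(\sum a)\le\sum_{a\ne a^*}\gamma(-a)$. Since $u^2-v^2\le2u(u-v)$,
$$\gamma(a^*)^2-\gamma\Big(\sum_aa\Big)^2\le2\gamma(a^*)\sum_{a\ne a^*}\gamma(-a).$$
Adding $\sum_{a\ne a^*}\gamma(a)^2\le\gamma(a^*)\sum_{a\ne a^*}\gamma(a)$ proves (6).

For one sketch of level $k$, let $\Delta=\sum_b\gamma(Y_b)^2-W_i$. Let $\Sigma=\sum_a\gamma(a)$ and $\bar\Sigma=\sum_a\bar\gamma(a)$, summed over all atoms. Write $\mathbb E'$ for expectation given $\xi$ and the atoms.

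Apply (6) in each bucket, treating $N_b$ as one more member. Two atoms share a bucket with probability $1/B$. Also $\mathbb E\gamma(N_b)^2\le\mathbb E\gamma(N_b)\le2^{-k}/B$ and $\mathbb E\bar\gamma(N_b)\le2\beta2^{-k}/B$. Therefore
$$\mathbb E'|\Delta|\le2^{-k}+\frac2B\Big(\Sigma\bar\Sigma+2\beta2^{-k}\Sigma+2^{-k}\bar\Sigma\Big)\le2^{1-k}\Lambda,$$
where $\Lambda=(1+\Sigma)(1+\bar\Sigma/\beta)$.

Given $\xi$, both $\Sigma$ and $\bar\Sigma/\beta$ are Poisson sums with terms in $[0,2]$. By (3) their means are at most $2\zeta$, so their $j$-th cumulants are at most $2^j\zeta$. Their fourth moments are thus at most $C_z$, and $\mathbb E\Lambda^2\le C_z$.

Let $W^{(k)}_i$ be the median of $\sum_b\gamma(Y_b)^2$ over the three sketches of level $k$. Two of the three errors $\Delta_1,\Delta_2,\Delta_3$ are at least $|W^{(k)}_i-W_i|$ in absolute value. Hence
$$(W^{(k)}_i-W_i)^2\le|\Delta_1\Delta_2|+|\Delta_1\Delta_3|+|\Delta_2\Delta_3|.$$
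The three errors are independent given $\xi$ and the atoms. Taking expectations and summing over $i$ gives
$$\mathbb E\|W^{(k)}-W\|_2^2\le C_zM4^{-k}.\tag{7}$$
This also holds for $W^{(0)}:=0$, because $W_i\le\Sigma$.

**Step 5: Summing the levels.** By (7), $W=\sum_{k\ge1}(W^{(k)}-W^{(k-1)})$ in $L_2$. The $k$-th difference is a function of $\mathcal Y_k$. Cauchy–Schwarz, (5) and (7) give
$$\mathbb E\,\xi^TW=\sum_{k\ge1}\mathbb E\Big[\mathbb E[\xi\mid\mathcal Y_k]^T\big(W^{(k)}-W^{(k-1)}\big)\Big]\le C_z\sqrt{\beta dM}\sum_{k\ge1}\sqrt k\,2^{-k/2}.$$
The series converges. ∎

### B.2 Removing a quarter of the terms

Fix gauges $g_1,\dots,g_m$ and $\beta\ge1$. Let $F=\sum_ig_i^z$, $M=2m$ and $\eta=2C_1\sqrt{\beta d/m}$. Define
$$\phi(x)=\Big(g_1(x)^z,\dots,g_m(x)^z,\ \frac{g_1(-x)^z}\beta,\dots,\frac{g_m(-x)^z}\beta\Big),\qquad\Phi(x)=\|\phi(x)\|_1=F(x)+\frac{F(-x)}\beta.$$
The last $m$ coordinates let us enforce the second condition of Lemma 14. They will be removed by taking a section.

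Call a pair $(\sigma,y)$ *feasible* if $\sigma\in(0,1]^M$, $\prod_i\sigma_i\ge2^{-M}$, $y:\{\pm1\}^M\to[0,\infty)^M$, and
$$(\sigma\xi+y(\xi))^T\phi(x)\ge0\qquad\text{for all }\xi\text{ and }x.$$

**Lemma 15.** Some feasible pair has $\mathbb E\,y_i(\xi)<\eta$ for all $i\in[M]$.

*Proof.* The feasible pairs form a convex set. It is nonempty, since $\sigma=y=\mathbf 1$ is feasible. Suppose that the lemma fails, and separate the convex set of vectors $\mathbb Ey$ from $(-\infty,\eta)^M$. This gives $\lambda\ge0$ with $\|\lambda\|_1=m$ such that $\lambda^T\mathbb Ey\ge\eta m$ for every feasible pair.

For $i\in[m]$, put
$$\sigma_i=\sigma_{m+i}=\frac1{1+\lambda_i+\lambda_{m+i}}.$$
The AM–GM inequality gives $\prod_i\sigma_i\ge2^{-M}$. Let $\mathcal C$ be the set of finite sums of vectors $\phi(x)$. By homogeneity it is a convex cone. Define
$$\omega(\xi)=\sup\{-(\sigma\xi)^T\chi:\ \chi\in\mathcal C,\ \chi_i\le1/\sigma_i\text{ for all }i\in[M]\}.$$

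Consider the $M$ gauges $\sigma_i^{1/z}g_i(x)$ and $(\sigma_i/\beta)^{1/z}g_i(-x)$, for $i\in[m]$. Let $\chi=\sum_j\phi(x_j)$ be admissible in the supremum. Over the list $(x_j)$, the $z$-th powers of these gauges sum to the coordinates of $\sigma\chi$, which are at most $1$. Over the list $(-x_j)$, they sum to $\beta\sigma_i\chi_{m+i}\le\beta$ and $\sigma_i\chi_i/\beta\le\beta$, respectively. So $\sigma\chi\in\mathcal H$, and Lemma 14 gives
$$\mathbb E\,\omega(\xi)\le C_1\sqrt{2\beta dm}<\eta m.$$

The point $0\in\mathcal C$ satisfies the constraints $\chi_i\le1/\sigma_i$ strictly. By Lagrange duality there is $y(\xi)\ge0$ with
$$\sup_{\chi\in\mathcal C}\big[-(\sigma\xi+y(\xi))^T\chi\big]+\sum_i\frac{y_i(\xi)}{\sigma_i}=\omega(\xi).$$
A finite supremum of a linear function over a cone is zero. Hence $(\sigma,y)$ is feasible, and $\lambda^Ty(\xi)\le\sum_iy_i(\xi)/\sigma_i=\omega(\xi)$. Thus $\lambda^T\mathbb Ey<\eta m$, a contradiction. ∎

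The next lemma is a form of the Milman–Pajor inequality [16]. An entropy argument of this kind appears in [10].

**Lemma 16.** Let $K\subseteq\mathbb R^M$ be a convex body with $0$ in its interior. If a random vector $U\in K$ has a density and mean zero, then $\operatorname{vol}(K\cap-K)\ge2^{-M}e^{\operatorname{Ent}(U)}$.

*Proof.* The function $\theta\mapsto\int_Ke^{\theta^Tu}du$ tends to infinity with $\|\theta\|_2$. Let $\Xi$ be its minimum, attained at $\theta$. The density $\pi(u)=e^{\theta^Tu}\mathbf 1_K(u)/\Xi$ then has mean zero. By Gibbs' inequality against $\pi$, every mean-zero density on $K$ has entropy at most $\ln\Xi$.

Let $V$ be the average of two independent samples from $\pi$. It lies in $K$, has mean zero, and has a continuous log-concave density $q$. Jensen's inequality gives
$$\ln q(0)\ge\mathbb E\ln q(V)=-\operatorname{Ent}(V)\ge-\ln\Xi.$$
On the other hand,
$$q(0)=2^M\int\pi(u)\pi(-u)\,du=2^M\operatorname{vol}(K\cap-K)/\Xi^2.$$
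So $\operatorname{vol}(K\cap-K)\ge2^{-M}\Xi\ge2^{-M}e^{\operatorname{Ent}(U)}$. ∎

**Lemma 17.** If $\eta\le1/2$, there is $u\in[-1,1]^m$ with at least $m/4$ coordinates equal to $-1$ and
$$\Big|\sum_iu_ig_i(x)^z\Big|\le C_2\,\eta\,\Phi(x)\qquad\text{for all }x,$$
where $C_2$ is an absolute constant.

*Proof.* Take $(\sigma,y)$ from Lemma 15. Let $\tau$ be uniform in $[-1,1]^M$. Given $\tau$, draw independent signs $\xi_i$ with means $\tau_i$, so that $\xi$ is uniform overall. Let $\nu$ be independent of these and uniform in $[0,\eta]^M$. Put
$$R=\mathbb E[y(\xi)\mid\tau]+\nu,\qquad U=\sigma\tau+R-\mathbb ER.$$
Then $R\ge0$ and $\mathbb ER_i\le3\eta/2$. The vector $U$ is bounded, has mean zero, and satisfies $U_i\ge-2$.

Averaging the feasibility condition given $\tau$ shows that $(\sigma\tau+R)^T\phi(x)\ge0$ for all $x$. So, for a sufficiently large $b\ge2$, $U$ lies in the convex body
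$$K=\{u\in[-2,b]^M:\ u^T\phi(x)\ge-2\eta\Phi(x)\text{ for all }x\}.$$
This body contains $[-2\eta,2\eta]^M$.

The map $(\sigma\tau,R)\mapsto(U,R)$ is affine and preserves volume. Hence
$$\operatorname{Ent}(U)+\operatorname{Ent}(R)\ge\operatorname{Ent}(\sigma\tau,R)=\sum_i\ln(2\sigma_i)+M\ln\eta\ge M\ln\eta.$$
A nonnegative variable with mean at most $3\eta/2$ has entropy at most $\ln(3e\eta/2)<\ln(5\eta)$. Thus $\operatorname{Ent}(U)\ge-M\ln5$, and Lemma 16 gives $\operatorname{vol}(K\cap-K)\ge10^{-2m}$.

Let $L=\{u\in\mathbb R^m:(u,0)\in K\cap-K\}$. The body $K\cap-K$ is symmetric and lies in $[-2,2]^{2m}$. By the Brunn–Minkowski inequality, its central section has the largest volume among all parallel sections. So $\operatorname{vol}(L)\ge10^{-2m}4^{-m}$.

Every $u\in L$ satisfies $|\sum_iu_ig_i(x)^z|\le2\eta\Phi(x)$ for all $x$. Apply Theorem 3 to $\frac12L$ with $c=1/800$, and replace $u$ by $-u$ if necessary. ∎

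### B.3 Proof of Theorem 6

Start with all weights equal to $1$. Let $m_0=C\beta d/\varepsilon^2$, for a large constant $C=C(z)$. While the number $m$ of nonzero weights exceeds $m_0$, apply Lemma 17 to the $m$ gauges $w_i^{1/z}g_i$ and replace $w_i$ by $w_i(1+u_i)$. Its hypothesis $\eta\le1/2$ holds when $C$ is large.

Let $F_j$ be the weighted sum before step $j$, and put $\Phi_j(x)=F_j(x)+F_j(-x)/\beta$. Let $\rho_j=2C_1C_2\sqrt{\beta d/m}$, for the value of $m$ at that step. Each step multiplies $m$ by at most $3/4$. So the $\rho_j$ increase at least geometrically, and $\sum_j\rho_j\le\varepsilon/3$ when $C$ is large.

Lemma 17 gives $|F_{j+1}(x)-F_j(x)|\le\rho_j\Phi_j(x)$. Apply this at $x$ and at $-x$, and note that $\Phi_j(-x)/\beta\le\Phi_j(x)$. It follows that $\Phi_{j+1}\le(1+2\rho_j)\Phi_j$. The total error at $x$ is therefore at most
$$\sum_j\rho_j\Phi_j(x)\le\frac\varepsilon3e^{2/3}\Big(F(x)+\frac{F(-x)}\beta\Big)\le\varepsilon\Big(F(x)+\frac{F(-x)}\beta\Big).\qquad∎$$

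## C Proof of Theorem 8

Constants in this appendix depend on $d$ and $z$.

**Lower bounds.** By a volume argument there is $c_d\in(0,1/2]$ with the following property. For every $k$, there are unit vectors $q_1,\dots,q_k\in\mathbb R^{d-1}$ with pairwise inner products at most $1-\Delta$, where $\Delta=c_dk^{-2/(d-2)}$.

Take $k=\min\{n-1,\lfloor c'\beta^\kappa\rfloor\}$, with $c'>0$ so small that
$$16k\Delta^{-z}=16c_d^{-z}k^{1/\kappa}<\beta.$$
If $k=0$, then $\beta^\kappa=O(1)$ and the lower bounds are trivial. Otherwise, balance the $k$ linear types $\gamma_v(x)=((q_v,\Delta-1)^Tx)_+$ as in Section A.1.

At the query $x_v=(q_v,1)$, type $v$ has value $\Delta$ and all other types vanish. Every type is at most $2$ at $-x_v$. Hence
$$g_0(x_v)^z\le\frac{4n}\beta,\qquad\ell\Delta^z\ge\frac{n\Delta^z}{2k}>\frac{8n}\beta.$$
So the points of type $v$ carry more than two thirds of $F(x_v)$. The total sensitivity is therefore at least $2k/3$.

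If a $\frac12$-coreset missed type $v$, its value at $x_v$ would be at most $\frac32g_0(x_v)^z<\frac12F(x_v)$. So every $\frac12$-coreset has at least $k$ points.

**Normalization.** Now take any $\mu$-instance. Discard the zero gauges and call the others $g_i$. Let $\bar F(x)=F(x)+F(-x)$.

Choose a basis of maximal absolute determinant in the compact set $\{\bar F\le1\}$, and use it as the standard basis $(e_j)$. By Cramer's rule, $\bar F(x)\le1$ implies $\|x\|_\infty\le1$. With (1), this gives
$$\|x\|_\infty^z\le\bar F(x)\le2\beta F(x).\tag{8}$$
Let $L_i=\sum_j(g_i(e_j)+g_i(-e_j))$. Subadditivity gives
$$|g_i(x)^z-g_i(y)^z|\le L_i^z\|x-y\|_\infty^z,\qquad\sum_iL_i^z\le\sum_j\bar F(e_j)\le d.\tag{9}$$

**Total sensitivity.** We find a few queries that nearly attain most of the sensitivities. A related use of small sets of extreme points appears in [23].

Let $s_i$ be the sensitivities and $t=\sum_is_i$. Clearly $t\le n$. Choose $x_i$ with $F(x_i)=1$ and $g_i(x_i)^z=s_i$. Call $i$ *good* if $L_i^z\le2ds_i/t$. By (9), the other indices have total sensitivity at most $t/2$.

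Define $\delta$ by $\delta^z=t/(8d)$. A good index satisfies $(L_i\delta)^z\le s_i/4$. It also satisfies $s_i\le(L_i\|x_i\|_\infty)^z$. Together with (8), this gives
$$\delta\le\|x_i\|_\infty\le(2\beta)^{1/z}.$$
For each good $i$, scale $x_i$ by a factor in $(1/2,1]$ to get $x_i'$ with $\|x_i'\|_\infty=2^j\delta$ for an integer $j\ge0$. Then $F(x_i')\le1$ and $g_i(x_i')^z\ge s_i/2$.

For each $j$, these points lie on the at most $2d$ facets of the cube of radius $2^j\delta$. Each facet has dimension at most $d-1$. By Theorem 4, we can select $O(2^{j(d-2)/2})$ of the points on a facet so that their convex hull is within $\delta$ of all the points on that facet. Let $Q$ be the union of all selections. Since $d\ge3$, the sum over $j$ is geometric, and
$$|Q|=O\big((\beta/t)^{(d-2)/(2z)}\big).$$

For each good $i$, (9) gives a point $y\in\operatorname{conv}Q$ with $g_i(y)^z\ge s_i/2-(L_i\delta)^z\ge s_i/4$. Since $g_i$ is convex, some $q\in Q$ has $g_i(q)^z\ge s_i/4$. Summing over the good indices,
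$$\frac t8\le\sum_{q\in Q}F(q)\le|Q|=O\big((\beta/t)^{(d-2)/(2z)}\big).$$
Thus $t=O(\beta^\kappa)$, which completes (i).

**Coreset size.** Sample $m$ indices independently with probabilities
$$\pi_i=\frac{s_i}{2t}+\frac{L_i^z}{2\sum_jL_j^z}.$$
Let $\tilde F$ be the average of $g_i^z/\pi_i$ over the sample. By (9), for every sample,
$$|F(x)-F(y)|\le d\|x-y\|_\infty^z,\qquad|\tilde F(x)-\tilde F(y)|\le2d\|x-y\|_\infty^z.$$

Take a $\rho$-net of $\{\|x\|_\infty=1\}$ of size $(\beta/\varepsilon)^{O(1)}$, where $\rho^z=\varepsilon/(16d\beta)$. At a net point $y$, each sampled term has mean $F(y)$ and lies in $[0,2tF(y)]$. By the Chernoff and union bounds, some sample of size $m=O(t\varepsilon^{-2}\log(\beta/\varepsilon))$ has relative error at most $\varepsilon/2$ on the whole net.

For this sample and any $x$ with $\|x\|_\infty=1$, (8) gives
$$|\tilde F(x)-F(x)|\le\frac\varepsilon2F(x)+4d\rho^z=\frac\varepsilon2F(x)+\frac\varepsilon{4\beta}\le\varepsilon F(x).$$
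Homogeneity extends this to all $x$. ∎

## D Proofs for the applications

**Proof of Corollary 9.** A centered point set is a linear $1$-instance on its span. Apply Theorem 7 and the linear case of Theorem 5. ∎

**Proof of Corollary 10.** Use the hard instance of Appendix C with $d=3$, $z=1/2$ and $\mu=1$, so that $k=\Theta(n^{1/4})$. Let the $q_v$ be equally spaced on the unit circle. The instance has between $n/2$ and $n$ points, and every $\frac12$-coreset has at least $k$ of them.

The vectors $(q_v,\Delta-1)$ have bounded length. For $k\ge3$, their second moment matrix is $\operatorname{diag}(\frac12,\frac12,(1-\Delta)^2)$. Also $p_0=(0,0,\Theta(n))$. Hence
$$G(x)=\tfrac12\sum_p|p^Tx|=\Theta(n\|x\|_2).$$
So the matrix $H=DV^T$ of [22], which defines the Löwner ellipsoid of $\{G\le1\}$, has all singular values $\Theta(n)$.

The hypothesis of [22, Lemma 5] asks for unit vectors $v_1,v_2,v_3$ such that
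$$g(p,H^{-1}y)^z\le c\sum_jg(p,H^{-1}v_j)^z\qquad\text{for all }p\in P\text{ and all unit }y.$$
Take $v_1=-v_2=He_3/\|He_3\|_2$ and any $v_3$. Every point has $|p_3|=\Omega(\|p\|_2)$. So the sum on the right is $\Omega((\|p\|_2/n)^z)$, while the left side is $O((\|p\|_2/n)^z)$. Thus $c=O(1)$. ∎

**Proof of Corollary 11.** (i) The gauges $g(p,x)+|x_{d+1}|$ form a $\mu$-instance in dimension $d+1$. Take a coreset for it from Theorem 7. The queries $(x,0)$ show that it approximates $\sum_pg(p,x)^z$. The query $(0,1)$ shows that its total weight is $(1\pm\varepsilon)|P|$, so it also approximates the regularization term.

(ii) Let $s(p)$ be the sensitivity of $p$ for $g^z$. Its sensitivity for $f$ is at most $\frac{c_2}{c_1}(s(p)+\frac2n)$. Sum over $p$ and apply Theorem 8(i) with $\mu=1$. ∎
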